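# The Shape of the Covariate Support Determines the Coverage Error of Design-Adapted Weighted Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Design-adapted weighted conformal prediction (DA-WCP) predicts current outcomes from historical survey data. It estimates a density ratio by KLIEP, a nonnegative combination of Gaussian kernels centered at sampled points. With $d\ge3$ continuous covariates, its coverage loss is known to be $O_p((\log n/n)^{1/d})$. We ask whether this loss occurs and what causes it. For every convex support in dimension $d\ge4$, we determine the worst-case weight error and undercoverage up to constant factors. Both depend on the volumes of small lenses at the boundary. The rate is $n^{-1/d}$ exactly when the support has a vertex, it is $n^{-2/(d+1)}$ for a ball, and every intermediate exponent occurs. No choice of bandwidth improves the order of the weight error. The slow rate disappears if the mixing measure of the ratio has any absolutely continuous part. It also disappears uniformly over the model if the centers are dilated and the bandwidth is slightly reduced.

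## 1 Introduction

When a survey stops measuring an outcome, prediction sets for the current population must be calibrated on an earlier wave. Lee, Jung and Hong (2026) developed DA-WCP for this purpose. It reweights historical scores by an estimated ratio of covariate densities, obtained from the KLIEP method of Sugiyama et al. (2008). Assuming that the ratio is a Gaussian mixture on a convex support, they bound the coverage loss by $O_p((\log n/n)^{1/d})$ for $d\ge3$. They attribute this rate to the curse of dimensionality.

There are two reasons to doubt that such a loss occurs. Gaussian mixtures can be estimated at nearly parametric rates in any fixed dimension (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020). Moreover, an error in the weights need not change coverage, and it may even increase coverage.

Existing results leave the question open. Lei and Candès (2021) bound the coverage loss of weighted conformal prediction (Tibshirani et al., 2019) by the $L^1$ error of the weights. Pournaderi (2026a,b) gives training-conditional bounds and limit laws, and shows numerically that the $L^1$ error can greatly overstate the loss. Mixtures centered at data points are used in clustering (Lashkari and Golland, 2007), and Soloff et al. (2025) bound the error of restricting centers to a grid. Hayakawa (2026) studies positive kernel quadrature with nodes drawn from the measure being approximated. In our problem, that measure may be singular with respect to the law of the nodes. The exponents $1/d$ and $2/(d+1)$ are familiar from random convex hulls (Bárány, 1989; Dümbgen and Walther, 1996), and our use of small boundary regions follows Bárány and Larman (1988).

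This paper makes three contributions. First, we identify the worst-case error of KLIEP on an arbitrary convex support, with no logarithmic gap when $d\ge4$. The lower bound holds for every nonnegative fit on the sampled centers and every data-dependent bandwidth. Second, we show that this error produces marginal undercoverage of the same order. Third, we obtain a nearly parametric rate in every dimension, both for the original estimator when the mixing measure is not singular and for a modified estimator over the whole model.

Section 2 reviews DA-WCP and KLIEP, and Section 3 gives the assumptions and the geometric rate. Section 4 describes the modified estimator, Section 5 states the guarantees, and Section 6 concludes. Proofs are in the supplement.

## 2 Background

### 2.1 Design-Adapted Weighted Conformal Prediction (DA-WCP)

DA-WCP runs KLIEP separately in each categorical subgroup. We therefore consider one stratum, one subgroup and one score function.

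Let $P$ and $Q$ be the historical and current covariate distributions, with a common conditional law $P_{Y\mid X}$, and let $r=dQ/dP$. The training data $\mathcal D$ consist of $n$ historical observations and $n$ current covariates, all independent. Their empirical covariate distributions are $P_n$ and $Q_n$. A score $\mathcal S$ and an estimate $\widehat r$ are computed from $\mathcal D$.

Given $n$ further independent pairs $(X_i,Y_i)\sim P\times P_{Y\mid X}$ and $\alpha\in(0,1)$, DA-WCP returns
$$
\widehat C(x)=\{y:\mathcal S(x,y)\le\widehat t\,\},\qquad
\widehat t=\mathrm{Quantile}_{1-\alpha}\Big(\sum_{i=1}^n\frac{\widehat r(X_i)}{\sum_j\widehat r(X_j)}\,\delta_{\mathcal S(X_i,Y_i)}\Big).
$$
For an independent test point $(X,Y)\sim Q\times P_{Y\mid X}$, define the coverage deficit
$$
\mathrm{Def}=1-\alpha-\mathbb P\big(Y\in\widehat C(X)\mid\mathcal D\big).
$$
Thus $\mathbb E[\mathrm{Def}]$ is the marginal undercoverage.

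### 2.2 The KLIEP Method

Write $K_s(x,z)=\exp(-|x-z|^2/2s^2)$. Given finitely many such kernels, let $\mathcal G$ be the cone of their nonnegative combinations. KLIEP selects
$$
\widehat r\in\arg\max\{Q_n\log g:\ g\in\mathcal G,\ P_ng=1\}.
$$
Let $Z_1,\dots,Z_b$ be the first $b$ current covariates, where $2\le b\le n$. *Standard KLIEP* uses the kernels $K_\sigma(\cdot,Z_j)$, with $\sigma$ as in Assumption 2 below. The theory of Lee, Jung and Hong takes $b=n$, while $b=100$ is a common default in practice.

## 3 Model and Boundary Geometry

### 3.1 Assumptions

**Assumption 1 (Convex support).** $P$ and $Q$ are supported on a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. The density of $Q$ is at least $\eta$ on $\mathcal X$, where $0<\eta\le1/\mathrm{vol}(\mathcal X)$.

**Assumption 2 (Gaussian mixture ratio).** $r=\int K_\sigma(\cdot,\theta)\,dF(\theta)$ for a finite positive measure $F$ on $\mathcal X$.

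These are conditions (A1)–(A3) of Lee, Jung and Hong (2026, Section S1.2), whose remaining boundedness requirements follow automatically.

Throughout, $n\ge16$ and $s_0\in(0,\sigma/2]$ is an arbitrary fixed number. Positive constants $c,C$, including those implicit in $\asymp$, depend only on $(\mathcal X,\sigma,\eta,\alpha,s_0)$ unless a subscript indicates otherwise. Put
$$
k_n=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad \varepsilon_n=\sqrt{k_n^d/n}.
$$

### 3.2 Boundary Lenses

Call $(\theta,u)$ a *contact pair* if $\theta\in\partial\mathcal X$, $|u|=1$, and $\langle u,x-\theta\rangle\ge0$ for all $x\in\mathcal X$. Define
$$
\ell_{\theta,u}(x)=\langle u,x-\theta\rangle+|x-\theta|^2,\qquad
L_{\theta,u}(t)=\{x\in\mathcal X:\ell_{\theta,u}(x)\le t\}.
$$
The *lens* $L_{\theta,u}(t)$ is the part of $\mathcal X$ covered when a ball touching $\mathcal X$ from outside is slightly inflated. Set
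$$
v(t)=\min_{(\theta,u)}\frac{\mathrm{vol}\,L_{\theta,u}(t)}{\mathrm{vol}\,\mathcal X},\qquad
\rho(b)=\min\{t:v(t)\ge1/b\}.
$$
The contact pairs form a compact set, and lens volumes are continuous in $(\theta,u,t)$. Hence both minima exist and $v(\rho(b))=1/b$.

A *vertex* is a point $\theta\in\mathcal X$ such that, for some unit vector $u$ and some $\lambda>0$, we have $\langle u,x-\theta\rangle\ge\lambda|x-\theta|$ on $\mathcal X$.

**Proposition 1 (The geometric rate).** For every $\mathcal X$,
$$
c\,b^{-2/(d+1)}\le\rho(b)\le C\,b^{-1/d}.
$$

(a) If $\mathcal X$ has a vertex, then $\rho(b)\asymp b^{-1/d}$. Otherwise $\rho(b)=o(b^{-1/d})$.

(b) If every boundary point lies in a ball of a fixed positive radius contained in $\mathcal X$, then $\rho(b)\asymp b^{-2/(d+1)}$.

(c) For the unit $\ell_p$ ball with $1\le p\le2$, we have $\rho(b)\asymp b^{-p/(p+d-1)}$.

## 4 Proposed Method

A kernel centered on $\partial\mathcal X$ is a mixture of narrower kernels, but that mixture uses centers on both sides of the boundary. This suggests the following procedure, which we call *dilated KLIEP*.

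**(a) Dilation of the centers.** Replace each $Z_j$ by $2Z_j-\bar Z$, where $\bar Z$ is the mean of the $n$ current covariates.

**(b) Reduction of the bandwidth.** Replace $\sigma$ by $s=\sigma\sqrt{1-(\log n)^{-2}}$.

**(c) Construction of the prediction set.** Run KLIEP with these $b$ kernels, and calibrate as in Section 2.1.

The optimization problem has the same size as before, and no knowledge of $\mathcal X$ is needed.

## 5 Theoretical Guarantees

### 5.1 The Exact Rate for Standard KLIEP

**Theorem 2 (Upper bound).** Under Assumptions 1 and 2, for every $P_{Y\mid X}$ and every score, standard KLIEP satisfies
$$
\mathbb E\|\widehat r-r\|_{L^2(P)}+\mathbb E[\mathrm{Def}_+]\le C\big(\rho(b)+\varepsilon_n\big).
$$

The lower bound applies to all estimators of the form
$$
\widehat r=\sum_{j=1}^b a_jK_{s_j}(\cdot,Z_j),\qquad a_j\ge0,\quad\sum_ja_j>0,\tag{1}
$$
whose coefficients and bandwidths are arbitrary functions of $\mathcal D$. This class includes cross-validated KLIEP and the nonnegative least-squares estimators of Kanamori et al. (2009).

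**Theorem 3 (Lower bound).** For every $b\ge2$ there is a model satisfying Assumptions 1 and 2, with $Q$ uniform, $F$ a single atom and $\mathbb E[Y\mid X]=0$, in which every estimator (1) has the following properties.

(a) If all $s_j\ge s_0$, then DA-WCP with the absolute residual score $\mathcal S(x,y)=|y|$ satisfies
$$
\mathbb E[\mathrm{Def}]\ge c\rho(b)-C/n.
$$

(b) If all $s_j\ge s_0$, or if the $s_j$ share a common value of any size, then
$$
\mathbb E\|\widehat r-r\|_{L^1(P)}\ge c\rho(b).
$$

The proof constructs a heteroscedastic error distribution under which every estimator in (a) gives too much weight to small scores. The resulting errors cannot cancel across training samples.

**Corollary 4 (Worst-case undercoverage).** Consider standard KLIEP, with $n$ sufficiently large and $\rho(b)\ge\varepsilon_n$. Taking suprema over all scores and all models satisfying Assumptions 1 and 2,
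$$
\sup\mathbb E[\mathrm{Def}]\ \asymp\ \sup\mathbb E\|\widehat r-r\|_{L^1(P)}\ \asymp\ \rho(b).
$$
For large $n$, the condition $\rho(b)\ge\varepsilon_n$ holds for every $b\le n$ if $d\ge4$, or if $d=3$ and $\mathcal X$ has a vertex.

This follows from Theorems 2 and 3 and Proposition 1, since $1/n=o(\varepsilon_n)$. For $b=n$ and $d\ge4$ it gives the following rates.

| Covariate support | Worst-case undercoverage |
|---|---|
| Box, or any polytope | $n^{-1/d}$ |
| $\ell_p$ ball, $1<p<2$ | $n^{-p/(p+d-1)}$ |
| Ball or ellipsoid | $n^{-2/(d+1)}$ |

Thus the logarithm in the earlier bound can always be removed, and its exponent is sharp exactly for supports with a vertex. If $b$ is held fixed, the worst-case undercoverage does not vanish as $n\to\infty$.

### 5.2 Nearly Parametric Rates

The hardest ratio consists of a single kernel. Adding a diffuse component to $F$ changes the rate, however small that component is and wherever it lies.

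**Theorem 5 (Mixing measures that are not singular).** Suppose that Assumptions 1 and 2 hold and that $F$ has a nonzero absolutely continuous part. If $b\ge n^\gamma$ for a fixed $\gamma>0$, then standard KLIEP satisfies
$$
\mathbb E\|\widehat r-r\|_{L^2(P)}+\mathbb E[\mathrm{Def}_+]\le C_{F,\gamma}\,\varepsilon_n.
$$

Dilated KLIEP achieves this rate uniformly in $F$.

**Theorem 6 (Guarantee for dilated KLIEP).** Under Assumptions 1 and 2, if $b\ge(\log n)^{2(d+1)^2}$, then dilated KLIEP satisfies
$$
\mathbb E\|\widehat r-r\|_{L^2(P)}+\mathbb E[\mathrm{Def}_+]\le \frac{C}{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{d/2}.
$$

### 5.3 Ratios Outside the Mixture Model

The boundary also limits the accuracy of KLIEP for other ratios, regardless of their smoothness.

**Proposition 7 (Saturation).** Let $r$ be continuous, positive and nonconstant on $\mathcal X$, and suppose that Assumption 2 fails for every $\sigma>0$. Then every nonnegative combination $g$ of $b$ Gaussian kernels, with a common bandwidth and centers in $\mathcal X$, satisfies
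$$
\int_{\mathcal X}|g-r|\,dx\ge c_r\,b^{-1/d}.
$$
This applies to every exponential tilt $r(x)\propto e^{\langle\xi,x\rangle}$ with $\xi\ne0$.

## 6 Conclusion

DA-WCP can undercover at a slow, dimension-dependent rate. The cause is the requirement that KLIEP use nonnegative coefficients on sampled centers. The order of the loss is set by the thinnest boundary lens, and a small change to the kernels restores a nearly parametric rate.

Our bounds need not match when $d\le3$ and $\rho(b)<\varepsilon_n$, although the upper bound is then already nearly parametric. The coverage lower bound requires bandwidths bounded away from zero. The upper bounds treat $\sigma$ as known, as does the earlier theory. We have not optimized the number of centers in Theorem 6 or evaluated the method numerically.

---

# Supplement

Let $D=\mathrm{diam}\,\mathcal X$ and $t_*=D+D^2$, so that $\ell_{\theta,u}\le t_*$ on $\mathcal X$. Fix a ball $B(y_0,R)\subset\mathcal X$. Choose $\kappa>0$ such that $\kappa\le K_s(x,z)\le1$ whenever $x\in\mathcal X$, $z\in2\mathcal X-\mathcal X$ and $s\ge s_0$.

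Suppose a mixture of these kernels has mean one under some probability measure on $\mathcal X$. Then its mixing mass is at most $1/\kappa$, and its values on $\mathcal X$ lie in $[\kappa,1/\kappa]$. This applies to $r$ and to both KLIEP estimators.

We write $\Pi_k$ for the polynomials of degree at most $k$, and $\|\cdot\|_S$ for the supremum norm on $S$. Lemmas S1–S6 are collected in Section S7.

## S1 An Oracle Inequality for KLIEP

**Proposition S1.** Let $\mathcal G$ be generated by finitely many kernels, possibly depending on $\mathcal D$, with centers in $2\mathcal X-\mathcal X$ and bandwidths at least $s_0$. Put $A=\min_{g\in\mathcal G}\|g-r\|_{\mathcal X}$. Under Assumptions 1 and 2,
$$
\mathbb E\|\widehat r-r\|_{L^2(P)}+\mathbb E[\mathrm{Def}_+]\le C(\mathbb EA+\varepsilon_n).
$$

*Proof.* Write $\|\cdot\|$ for the $L^2(Q)$ norm, which is equivalent to the $L^2(P)$ norm. If $A>\kappa/2$, then $\|\widehat r-r\|\le CA$ by boundedness. Otherwise, a best approximant $g$ takes values in $[\kappa/2,2/\kappa]$ and has bounded mixing mass. We consider this second case.

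The linear process $\mathbb G(f)=Q_n(f/r)-P_nf$ has mean zero. Let $p_1,\dots,p_m$ be an $L^2(Q)$-orthonormal basis of $\Pi_{k_n}$, and put $V^2=\sum_j\mathbb G(p_j)^2$. Then $\mathbb EV^2\le Cm/n\le C\varepsilon_n^2$. By Lemma S2(d), each $f\in\{\widehat r-r,\ g-r\}$ is uniformly within $C/n$ of $\Pi_{k_n}$. Hence
$$
|\mathbb G(f)|\le V\|f\|+C(1+V)/n.\tag{S1}
$$

Lemma S2(b) gives
$$
\sum_jp_j(x)^2=\sup_{p\in\Pi_{k_n}\setminus\{0\}}\frac{p(x)^2}{\|p\|^2}\le Ck_n^{4d}.
$$
The expected squared Frobenius distance between $(Q_np_ip_j)_{ij}$ and the identity is therefore at most $Ck_n^{5d}/n$. Outside an event of probability at most $Ck_n^{5d}/n\le C\varepsilon_n$, we have $Q_np^2\ge\|p\|^2/2$ on $\Pi_{k_n}$, and consequently
$$
Q_n(\widehat r-r)^2\ge\tfrac18\|\widehat r-r\|^2-C/n^2.\tag{S2}
$$

Since $\log x\le x-1$, the estimator $\widehat r$ maximizes $J(f)=Q_n\log(f/r)-P_n(f-r)$ over all of $\mathcal G$. On compact subsets of $(-1,\infty)$, we have $x-Cx^2\le\log(1+x)\le x-cx^2$. Thus
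$$
\mathbb G(g-r)-CA^2\le J(g)\le J(\widehat r)\le\mathbb G(\widehat r-r)-cQ_n(\widehat r-r)^2.
$$
Together with (S1) and (S2), this gives $\|\widehat r-r\|\le C(V+A+n^{-1/2})$. On the exceptional event the error is bounded. Taking expectations proves the bound on the weights.

Finally, let $d\widehat Q=\widehat r\,dP/P\widehat r$. Then $d_{\rm TV}(\widehat Q,Q)\le\|\widehat r-r\|_{L^1(P)}$, so Lemma S4 gives $\mathrm{Def}\le\|\widehat r-r\|_{L^1(P)}+C/n$. ∎

## S2 Proof of Proposition 1

Lemma S1 gives $(t/t_*)^d\le v(t)\le Ct^{(d+1)/2}$ for $t\le t_*$, which proves the general bounds.

(a) At a vertex, $L_{\theta,u}(t)\subset B(\theta,t/\lambda)$, so $v(t)\asymp t^d$.

Conversely, suppose that $v(t)/t^d$ is bounded. Choose minimizing contact pairs along a sequence $t_j\downarrow0$, and pass to a subsequential limit $(\theta,u)$. Lemma S1(a) and continuity give $\mathrm{vol}\,L_{\theta,u}(t)\le Ct^d$ for all $t>0$.

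For $t\le t_*$, this lens is convex and contains the ball of radius $tR/t_*$ centered at $\theta+(t/t_*)(y_0-\theta)$. The convex hull of that ball and a point at distance $h$ from its center has volume at least $cht^{d-1}$. Hence $L_{\theta,u}(t)\subset B(\theta,Ct)$. Taking $t=\ell_{\theta,u}(x)$ yields
$$
|x-\theta|\le C\langle u,x-\theta\rangle+C|x-\theta|^2.
$$
This gives the vertex inequality near $\theta$, and convexity extends it to all of $\mathcal X$.

Without a vertex, the monotone function $v(t)/t^d$ therefore tends to infinity as $t\downarrow0$. Consequently $b\rho(b)^d=\rho(b)^d/v(\rho(b))\to0$.

(b) and (c). Suppose there are $p\in(1,2]$ and $\lambda>0$ such that, at every contact pair,
$$
\{x:\langle u,x-\theta\rangle\ge\lambda|x-\theta|^p\}\subset\mathcal X.\tag{S3}
$$
Use coordinates $x=(x_1,x')$ with $\theta=0$ and $u=e_1$. For small $t$, the lens contains the cylinder $\{t/4\le x_1\le t/2,\ |x'|\le ct^{1/p}\}$. Hence $v(t)\ge ct^{1+(d-1)/p}$. The hypothesis of (b) gives (S3) with $p=2$, which proves (b).

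For the $\ell_p$ ball with $1<p\le2$, the gradient of $\|x\|_p^p$ is $(p-1)$-Hölder and bounded away from zero on the boundary. At a contact pair, therefore,
$$
\|\theta+h\|_p^p\le1-\gamma_\theta\langle u,h\rangle+C|h|^p,\qquad\gamma_\theta\ge c,
$$
and (S3) follows. In the original coordinates, points of $L_{e_1,-e_1}(t)$ satisfy $1-t\le x_1\le1$ and $\|x'\|_p^p\le pt$ for $t\le 1$. This gives the matching upper bound on $v$. The case $p=1$ is covered by (a). ∎

## S3 Proof of Theorem 2

We use the following theorem of Hayakawa, Lyons and Oberhauser (2023). If a random vector in $\mathbb R^m$ gives probability at least $q>0$ to every closed halfspace containing $0$, then the convex hull of $\lceil(3m+1)/q\rceil$ independent copies contains $0$ with probability at least $1/2$.

For $\theta\in\mathcal X$, define
$$
e(\theta)=\min_\mu\Big\{\Big|\int(z-\theta)\,d\mu\Big|+\int|z-\theta|^2d\mu\Big\},
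$$
where $\mu$ ranges over probability measures on $\{Z_1,\dots,Z_b\}$. A second-order Taylor expansion in the center shows that $K_\sigma(\cdot,\theta)$ is uniformly within $Ce(\theta)$ of $\mathcal G$. Distance to a convex cone is sublinear, so $A\le C\int e(\theta)\,dF(\theta)$. By Proposition S1, it suffices to prove that $\mathbb Ee(\theta)\le C\rho(b)$ for each $\theta$.

Fix $t\in(0,t_*]$. Using independent auxiliary randomization, define $W_j\in\mathbb R^{d+1}$ as follows. With probability $1/2$, let
$$
W_j=(Z_j-\theta,\ |Z_j-\theta|^2-t).
$$
Otherwise, choose $W_j$ uniformly from the $2d$ auxiliary points $(\pm\sqrt d\,e_i,1)$.

Suppose a convex combination of the $W_j$ equals zero. Its last coordinate shows that the nonauxiliary points have positive total weight. Rescale this weight to one, obtaining a probability measure $\mu$ on the centers, and let $\nu$ be the resulting total auxiliary weight. Then
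$$
\nu=t-\int|z-\theta|^2d\mu,\qquad\Big|\int(z-\theta)\,d\mu\Big|\le\sqrt d\,\nu.
$$
Hence $e(\theta)\le\sqrt d\,t$.

We next show that every closed halfspace containing $0$ has probability at least $cv(t)$. It suffices to consider halfspaces $\{(y,h):\langle u,y\rangle+wh\le0\}$. If the halfspace contains an auxiliary point, its probability is at least $1/(4d)$. Otherwise $w>\sqrt d\,\|u\|_\infty\ge|u|$, and we may normalize to $w=1$ and $|u|\le1$.

Let $\zeta=\theta-u/2$, and let $\theta'$ be its projection onto $\mathcal X$. Since $|\theta'-\zeta|\le|\theta-\zeta|\le1/2$,
$$
\langle u,x-\theta\rangle+|x-\theta|^2=|x-\zeta|^2-|\theta-\zeta|^2
\le2\langle\theta'-\zeta,x-\theta'\rangle+|x-\theta'|^2.
$$
There are two cases.

- If $\zeta\notin\mathcal X$, then $u'=(\theta'-\zeta)/|\theta'-\zeta|$ makes $(\theta',u')$ a contact pair. The right side is at most $\ell_{\theta',u'}(x)$ on $\mathcal X$, and hence at most $t$ on the corresponding lens.
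- If $\zeta\in\mathcal X$, the right side is at most $t$ on $\mathcal X\cap B(\zeta,\sqrt t)$. This set has relative volume at least $\min(1,\sqrt t/D)^d\ge cv(t)$, by Lemma S1(b).

In both cases, Assumption 1 gives the claim.

Apply the cited theorem to disjoint blocks of at most $C/v(t)$ vectors. For $\rho(b)\le t\le t_*$, Lemma S1(c) then gives
$$
\mathbb P\big(e(\theta)>\sqrt d\,t\big)\le2e^{-cbv(t)}\le2e^{-c't/\rho(b)}.
$$
Since $e(\theta)\le t_*$ always, integration yields $\mathbb Ee(\theta)\le C\rho(b)$. ∎

## S4 Proof of Theorem 3

Choose a contact pair $(\theta,u)$ attaining the minimum in $v(\rho(b))$. Let $Q$ be uniform on $\mathcal X$, and set
$$
r=r_0K_\sigma(\cdot,\theta),\qquad r_0=Q\big[1/K_\sigma(\cdot,\theta)\big],\qquad dP=dQ/r.
$$
Assumptions 1 and 2 hold. For $\delta=\min_{j\le b}\ell_{\theta,u}(Z_j)$, we have
$$
\mathbb E\delta\ge\rho(b)(1-1/b)^b\ge\rho(b)/4.\tag{S4}
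$$

Take $\varphi$ from Lemma S5. Then $P(r\varphi)=Q\varphi=0$. Every estimator (1) with all $s_j\ge s_0$ satisfies
$$
P(\widehat r\varphi)=Q(\varphi\widehat r/r)\ge c\delta\sum_ja_j\ge c\delta\,P\widehat r.\tag{S5}
$$

**(a)** Given $X=x$, let $Y$ be symmetric about zero, with
$$
\mathbb P(|Y|\le t\mid X=x)=t+\tfrac12t(1-t)\varphi(x),\qquad0\le t\le1.
$$
The conditional density of the score lies in $[1/2,3/2]$. Under $Q$ the score is uniform, so the coverage given $\mathcal D$ is $\mathbb E[\widehat t\mid\mathcal D]$.

Under $d\widehat Q=\widehat r\,dP/P\widehat r$, the score has distribution function $t+\frac12t(1-t)\widehat Q\varphi$. By (S5), $\widehat Q\varphi\ge c\delta$. Lemma S4 therefore gives
$$
\mathbb E[\widehat t\mid\mathcal D]+c\delta\,\mathbb E[\widehat t(1-\widehat t)\mid\mathcal D]\le1-\alpha+C/n.
$$

Every normalized calibration weight is at most $1/(\kappa n)$. If $\widehat t\le h$, the scores in $[0,h]$ have total weight at least $1-\alpha$. If $\widehat t>1-h$, the scores above $1-h$ have total weight greater than $\alpha$. Markov's inequality gives
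$$
\mathbb P(\widehat t\le h\mid\mathcal D)+\mathbb P(\widehat t>1-h\mid\mathcal D)\le\frac{3h}{2\kappa\alpha(1-\alpha)}.
$$
Taking $h$ to be a small constant shows that $\mathbb E[\widehat t(1-\widehat t)\mid\mathcal D]\ge c$. Thus $\mathrm{Def}\ge c\delta-C/n$ for every training sample, and (S4) proves (a).

**(b)** If all $s_j\ge s_0$, then (S5), $|\varphi|\le1$ and $\delta\le t_*$ give
$$
\|\widehat r-r\|_{L^1(P)}\ge\max\{c\delta P\widehat r,\ |1-P\widehat r|\}\ge c'\delta.
$$

Now suppose there is a common bandwidth $s$. Let $\bar s$ be the constant in Lemma S6, which can be chosen independently of $\theta$. If $s\ge\bar s$, use the preceding argument with $\min(s_0,\bar s)$ in place of $s_0$. If $s<\bar s$, Lemma S6 gives an error of at least $cb^{-1/d}\ge c'\rho(b)$, because the density of $P$ is bounded below.

In every case, the error is at least $c\rho(b)$ on the event $\{\delta>\rho(b)\}$, which has probability at least $1/4$. ∎

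## S5 Proofs of Theorems 5 and 6

Let $h_b=\max_{x\in\mathcal X}\min_{j\le b}|x-Z_j|$. For $h\le1$, each ball of radius $h/2$ centered in $\mathcal X$ has $Q$-mass at least $ch^d$. A union bound over an $h/2$-net gives
$$
\mathbb P(h_b>h)\le Ch^{-d}e^{-cbh^d}.\tag{S6}
$$
Also, $A\le\|r\|_{\mathcal X}\le C$ always. By Proposition S1, it suffices to prove $\mathbb EA=O(1/n)$ in each theorem. We may assume that $n$ is large.

*Proof of Theorem 5.* There are $\lambda>0$ and a set $E\subset\mathcal X$ of positive volume such that $F$ dominates $\lambda$ times Lebesgue measure on $E$. For $p\in\Pi_k$, let $M$ be a median of $|p|$ on $E$.

Lemma S2(c), applied to $\{x\in E:|p(x)|\le M\}$, gives $\|p\|_{\mathcal X}\le C_F^kM$. Since $|p|\ge M$ on at least half of $E$, enlarging $C_F$ gives
$$
\int|p|\,dF\ge C_F^{-k}F(\mathcal X)\|p\|_{\mathcal X}.
$$

Suppose $h_b\le b^{-1/(2d)}$, and take $k=\lfloor c_F\log b\rfloor$ with $c_F$ small. Lemma S3 provides a positive measure on the centers that has the same integrals as $F$ on $\Pi_k$. Lemma S2(d), applied in the center variable, gives $A\le C(C/k)^{k/2}$. By (S6),
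$$
\mathbb EA\le C_F\,b^{-c_F'\log\log b}+C\sqrt b\,e^{-c\sqrt b}.
$$
This is $O(1/n)$ when $b\ge n^\gamma$. ∎

*Proof of Theorem 6.* The measure $Q$ dominates a fixed positive multiple of the uniform law on $B(y_0,R)$. By convexity, $\mathcal X$ contains a ball of some fixed radius $2R'$ about the mean of $Q$.

Put $h=(\log n)^{-2d-4}$, so that $bh^d\ge(\log n)^2$. By Chebyshev's inequality and (S6), with probability at least $1-C/n$,
$$
B(\bar Z,R')\subset\mathcal X\qquad\text{and}\qquad h_b\le h.
$$
We work on this event. Then $2\mathcal X-\bar Z$ contains $B(\theta,R')$ for every $\theta\in\mathcal X$. Moreover, every point of $2\mathcal X-\bar Z$ is within $2h$ of a dilated center.

Let $\tau=\sigma/\log n$, so that $s^2+\tau^2=\sigma^2$, and let $\phi_\tau$ be the $N(0,\tau^2I)$ density. For $\theta\in\mathcal X$,
$$
K_\sigma(x,\theta)=(\sigma/s)^d\int K_s(x,z)\,\phi_\tau(z-\theta)\,dz.
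$$
Tile $\mathbb R^d$ with cubes of side $\tau^2$, and retain those meeting $B(\theta,R'/2)$. The retained cubes lie in $B(\theta,R')$. The discarded Gaussian mass is at most $Ce^{-c/\tau^2}\le C/n$.

On a retained cube $S$, the function $\log\phi_\tau(\cdot-\theta)$ varies by at most $R'\sqrt d$. By Lemma S2(b), the Gaussian measure restricted to $S$ satisfies the integral condition of Lemma S3, with $k=k_n$ and $\omega=ck_n^{-2d}$.

Every ball of radius $2h$ inside $S$ contains a dilated center. Hence the dilated centers in $S$ form a $4\sqrt d\,h$-net of $S$. Since $k_n=o(\log n)$, we have $32\sqrt d\,k_n^2h\le\omega\tau^2$ for large $n$, so Lemma S3 applies.

Replace the Gaussian measure on each retained cube by the resulting positive measure on the centers. By Lemma S2(d), the total error is at most $C/n$, uniformly in $x,\theta\in\mathcal X$. Integrating over $F$ gives $A\le C/n$ on our event, and hence $\mathbb EA\le C/n$. ∎

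## S6 Proof of Proposition 7

For $s\le\bar s$, apply Lemma S6.

For $s\ge\bar s$, mixtures satisfying $\int_{\mathcal X}|g-r|\le1$ have bounded mixing mass. By weak compactness, every sequence of such mixtures has a uniformly convergent subsequence. Its limit is either a Gaussian mixture with mixing measure on $\mathcal X$ or, if $s\to\infty$, a constant. Since $r$ is neither, its $L^1$ distance from this family is positive. This proves the inequality.

For an exponential tilt, let $\theta$ maximize $\langle\xi,\cdot\rangle$ on $\mathcal X$. Every Gaussian mixture with centers in $\mathcal X$ has a nonpositive derivative at $\theta$ in direction $\xi$. The tilt has a positive derivative there. Smooth functions that agree on $\mathcal X$ have the same gradient on $\mathcal X$, so the tilt is not such a mixture. ∎

## S7 Useful Lemmas

**Lemma S1 (Growth of lenses).**

(a) For each contact pair, $\mathrm{vol}\,L_{\theta,u}(t)/t^d$ is nonincreasing in $t$.

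(b) $v(t)\le Ct^{(d+1)/2}$.

(c) If $0<t\le t'\le t_*$, then $v(t')\ge c(t'/t)v(t)$.

*Proof.* Take $\theta=0$ and $u=e_1$, and drop the subscripts. Convexity gives $\lambda L(t)\subset L(\lambda t)$ for $0<\lambda\le1$, which proves (a). The inclusion $L(t)\subset\{0\le x_1\le t,\ |x'|\le\sqrt t\}$ proves (b).

For (c), monotonicity lets us assume $t\le t'/2$. For integers $j\ge0$ with $\lambda_j=jt/R\le t'/(2t_*)$, consider the sets
$$
(1-\lambda_j)L(t)+\lambda_jy_0.
$$
Each has volume at least $2^{-d}\mathrm{vol}\,L(t)$. Each lies in $L(t')$, since $\ell\le t+\lambda_jt_*\le t'$ on it. The first coordinates of the $j$th set lie in $[\lambda_jy_{0,1},\lambda_jy_{0,1}+t]$, and $y_{0,1}\ge R$. The sets therefore have disjoint interiors, and there are at least $Rt'/(2t_*t)$ of them. ∎

**Lemma S2 (Polynomial inequalities).** Let $S$ be a convex body with minimal width $w$, and let $p\in\Pi_k$ with $k\ge1$.

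(a) (Wilhelmsen, 1974.) $|\nabla p|\le4k^2\|p\|_S/w$ on $S$.

(b) The average of $|p|$ over $S$ is at least $\frac12\big(w/(8k^2\,\mathrm{diam}\,S)\big)^d\|p\|_S$.

(c) (Brudnyi and Ganzburg, 1973.) For measurable $E\subset S$ of positive volume,
$$
\|p\|_S\le\Big(\frac{4d\,\mathrm{vol}\,S}{\mathrm{vol}\,E}\Big)^k\|p\|_E.
$$

(d) For $x,z$ in a fixed bounded set and $s\ge s_0$, the function $K_s(\cdot,z)$ is uniformly within $(C/k)^{k/2}$ of $\Pi_k$. For $k=k_n$, this error is at most $C/n$.

*Proof of (b) and (d).* Contract $S$ toward a maximizer of $|p|$ by the factor $w/(8k^2\,\mathrm{diam}\,S)$. By (a), $|p|\ge\|p\|_S/2$ on the contracted set, which proves (b).

For (d), expand $e^{-y}$ to degree $j=\lfloor k/2\rfloor$ and substitute $y=|x-z|^2/2s^2$. The remainder is at most $C^{j+1}/(j+1)!\le(C'/k)^{k/2}$. At $k=k_n$ this is $n^{-3/2+o(1)}$. ∎

The next lemma uses the standard duality argument for positive quadrature; compare Mhaskar et al. (2001).

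**Lemma S3 (Positive moment matching).** Let $\nu$ be a finite positive measure on a convex body $S$ of minimal width $w$. Suppose that
$$
\int|p|\,d\nu\ge\omega\,\nu(S)\|p\|_S\qquad\text{for all }p\in\Pi_k.
$$
If $\mathcal N\subset S$ is a finite $h$-net and $8k^2h\le\omega w$, then some positive measure on $\mathcal N$ has the same integrals as $\nu$ on $\Pi_k$.

*Proof.* By Farkas' lemma, it suffices to show that $\int p\,d\nu\ge0$ whenever $p\in\Pi_k$ is nonnegative on $\mathcal N$. Normalize $\|p\|_S=1$. Lemma S2(a) gives $p\ge-\omega/2$ on $S$, so $p\ge|p|-\omega$. Integration proves the claim. ∎

The following is a standard consequence of weighted exchangeability (Tibshirani et al., 2019).

**Lemma S4 (Calibration under the fitted law).** Suppose $\min_{\mathcal X}\widehat r\ge\kappa\max_{\mathcal X}\widehat r>0$. Given $\mathcal D$, draw the test covariate from $d\widehat Q=\widehat r\,dP/P\widehat r$. The coverage of DA-WCP is then at least $1-\alpha-1/(\kappa n)$. If the scores are almost surely distinct, it is at most $1-\alpha+1/(\kappa n)$.

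*Proof.* Given the unordered calibration and test observations, observation $i$ is the test point with probability $\pi_i\propto\widehat r(X_i)$. Each $\pi_i$ is at most $1/(\kappa n)$.

Let $B_i$ be the total $\pi$-mass of observations with strictly smaller scores. As the test point, observation $i$ is covered exactly when $B_i<(1-\alpha)(1-\pi_i)$. For $x\in[0,1]$, the mass of $\{i:B_i<x\}$ is at least $x$. Without ties, it is at most $x+\max_i\pi_i$. Both claims follow. ∎

**Lemma S5 (A separating function).** For each contact pair there is a smooth function $\varphi$ supported in $\mathcal X$, with $|\varphi|\le1$ and $\int\varphi=0$, such that
$$
\int\varphi(x)\frac{K_s(x,z)}{K_\sigma(x,\theta)}\,dx\ge c\,\ell_{\theta,u}(z)
\qquad\text{for all }z\in\mathcal X,\ s\ge s_0.
$$

*Proof.* Take $\theta=0$ and $u=e_1$. The ratio of kernels equals $e^{-|z|^2/2s^2}E(x)$, where
$$
E(x)=\exp\big(\langle\xi,x\rangle-\beta|x|^2\big),\qquad
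\xi=\frac z{s^2},\qquad\beta=\frac1{2s^2}-\frac1{2\sigma^2}.
$$
The parameters $(\xi,\beta)$ are bounded, and $\xi_1\ge0$. Consider the differential operator
$$
\mathsf T=M\partial_1+\Delta-d\,\partial_1^2+\partial_1^4.
$$
Direct differentiation gives
$$
\mathsf TE(0)=M\xi_1-(d+12\beta)\xi_1^2+\xi_1^4+|\xi|^2+12\beta^2.
$$
For a sufficiently large constant $M$, it follows that
$$
\mathsf TE(0)\ge\xi_1+|\xi|^2+\beta^2.\tag{S7}
$$

We replace evaluation at the boundary by an integral, using an averaged Taylor polynomial (Dupont and Scott, 1980). Fix a smooth probability density $\chi$ supported in $B(y_0,R)$, and put
$$
\Lambda_kf=\int\chi(y)\sum_{|\gamma|\le k}\frac{(-y)^\gamma}{\gamma!}\,\partial^\gamma\mathsf Tf(y)\,dy.
$$
Integration by parts gives $\Lambda_kf=\int\varphi_kf$, with $\varphi_k$ smooth and supported in $B(y_0,R)$. For $k\ge2$, we have $\Lambda_kf=\mathsf Tf(0)$ on $\Pi_2$. In particular, $\int\varphi_k=0$.

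Expanding the exponential gives
$$
E(x)=1+\langle\xi,x\rangle-\beta|x|^2+(|\xi|^2+\beta^2)H_{\xi,\beta}(x),
$$
where we set $H_{0,0}=0$. The functions $H_{\xi,\beta}$ are entire and are bounded on each complex ball, uniformly in the parameters. By Cauchy's estimates, $\Lambda_kH_{\xi,\beta}\to\mathsf TH_{\xi,\beta}(0)$ uniformly as $k\to\infty$. Fix $k\ge2$ for which the difference is at most $1/2$. Then (S7) gives
$$
\int\varphi_kE\ge\xi_1+\tfrac12(|\xi|^2+\beta^2).
$$

If $s\le2\sigma$, the right side is at least $c(z_1+|z|^2)$. If $s>2\sigma$, the same bound holds because $\beta^2$ is bounded away from zero. Also, $e^{-|z|^2/2s^2}\ge\kappa$.

The choices of $M$ and $k$, and the upper bound on $\|\varphi_k\|_{\mathcal X}$, are uniform over contact pairs. Rescaling $\varphi_k$ completes the proof. ∎

**Lemma S6 (Small bandwidths).** Let $r$ be positive and continuous on $\mathcal X$. There are $\bar s,c_r>0$, depending only on $\mathcal X$, a positive lower bound for $r$ and its modulus of continuity, such that
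$$
\int_{\mathcal X}\Big|\sum_{j=1}^ba_jK_s(x,z_j)-r(x)\Big|\,dx\ge c_r\,b^{-1/d}
$$
whenever $a_j\ge0$, $z_j\in\mathcal X$ and $s\le\bar s$.

*Proof.* Put $T=1+D/R$. We first show that there is $\epsilon>0$ with the following property. If a finite positive measure $\mu$ vanishes on an open unit ball centered within distance $T$ of the origin, then
$$
\int_{B(0,1)}\Big|\int K_1(x,z)\,d\mu(z)-1\Big|\,dx\ge\epsilon.\tag{S8}
$$

Otherwise, take measures $\mu_m$ for which the left side tends to zero and the centers of the empty balls converge. The Laplace transforms of $\nu_m(dz)=e^{-|z|^2/2}\mu_m(dz)$ converge to $e^{|x|^2/2}$ in $L^1(B(0,1))$. They are convex, so a subsequence converges pointwise on the open ball. The continuity theorem for moment generating functions gives $\nu_m\Rightarrow N(0,I)$ along this subsequence. This is impossible, because the $\nu_m$ eventually vanish on a fixed open ball. Thus (S8) holds.

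Now write $g=\sum_ja_jK_s(\cdot,z_j)$. Call a ball $B(y,s)\subset\mathcal X$ *exposed* if some open ball of radius $s$, centered within $Ts$ of $y$, contains no $z_j$. Rescaling (S8) gives
$$
\int_{B(y,s)}|g-r(y)|\ge\epsilon\,r(y)s^d
$$
on each exposed ball. By uniform continuity, $\int_{B(y,s)}|g-r|\ge c_rs^d$ once $\bar s$ is small enough. We count disjoint exposed balls in two ways.

First, the projection of $\partial\mathcal X$ onto a hyperplane contains a $(d-1)$-dimensional ball of radius $R$. There are therefore at least $cs^{1-d}$ boundary points with mutual distances greater than $2Ts$. At each such point $\theta$, choose a contact pair $(\theta,u)$ and set $y=\theta+(s/R)(y_0-\theta)$. Then $B(y,s)\subset\mathcal X\cap B(\theta,Ts)$, and the open ball of radius $s$ about $\theta-su$ misses $\mathcal X$. These balls $B(y,s)$ are disjoint and exposed, so the total error is at least $c_rs$.

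Second, $\mathcal X$ contains at least $c_1s^{-d}$ disjoint balls of radius $s$. If $b\le c_1s^{-d}/2$, at least half of them contain no center, and the total error is at least a positive constant. Otherwise $s\ge cb^{-1/d}$, and the first count proves the lemma. ∎
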